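# Learning a Single Neuron Robustly to Covariate Shifts: A Sharp Information–Computation Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agnostic learning of a single neuron when an adversary may move the distribution of the covariates, but not the conditional law of the labels, within $\chi^2$-divergence $\rho$. For Gaussian covariates and every monotone unbounded activation, we approximate the optimal worst-case squared loss within a factor $O(\log\rho/k)$ in time $d^{O(k)}$. We also prove a matching statistical query (SQ) lower bound. A constant factor therefore has complexity $d^{\Theta(\log\rho)}$, although $d\cdot\mathrm{poly}(\rho)$ samples suffice given unlimited time. For the ReLU we determine the leading constant. When $1\ll k\ll\ln\rho$, an efficient proper learner with $d^k$ samples attains the factor $(2+o(1))\ln\rho/k$, and no efficient proper SQ learner does better. Both bounds follow from locating the region on which a low-degree polynomial can concentrate Gaussian mass.

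## 1 Introduction

A neuron is a function $\sigma_w(x)=\sigma(w\cdot x)$ on $\mathbb R^d$, where $\sigma$ is a known activation such as the ReLU $\max\{t,0\}$. With arbitrary labels and well-behaved covariates, its squared loss can be minimized within a constant factor in polynomial time [DKTZ22, WZDD23]. Li, Karmalkar, Diakonikolas and Diakonikolas [LKDD24] extended this guarantee to distributionally robust optimization (DRO). Their adversary pays a $\chi^2$ penalty that keeps the worst-case distribution within a constant divergence of the reference distribution $p_0$.

That work describes its setting as combining agnostic learning with covariate shift. Its closed form for the worst-case distribution shows that the adversary does more: each example is reweighted by its realized loss, so the law of $y$ given $x$ changes too.

The difference can be large. Suppose the labels are a neuron plus independent symmetric noise that equals $\pm\sqrt{1+\rho}$ with probability $1/(1+\rho)$ and is zero otherwise. The true neuron has loss $1$ under every covariate shift. A joint shift of divergence $\rho$ forces loss $1+\rho$ on every predictor. This leads to our question:

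> *How hard is it to learn a neuron robustly when the adversary can shift only the covariates?*

We show that the cost is quasi-polynomial, even for Gaussian covariates. This remains true for the identity activation, where the problem with joint shifts is convex. The weaker adversary sets a more demanding benchmark. Related work is discussed in Appendix A.

### 1.1 Problem Setup

**Definition 1.1 (Unbounded activation [DKTZ22]).** A non-decreasing $\sigma$ is $(\alpha,\beta)$-unbounded if it is $\beta$-Lipschitz, $\sigma(0)=0$, and $\sigma(a)-\sigma(b)\ge\alpha(a-b)$ for all $a\ge b\ge0$, where $\alpha>0$. We do not assume convexity.

**Definition 1.2 (Shifts, risk and OPT).** With expectations taken under $p_0$, let
$$\mathcal U=\{\omega:\mathbb R^d\to[0,\infty)\ :\ \mathbb E\,\omega(x)=1,\ \ \mathbb E\,\omega(x)^2\le1+\rho\},\qquad L=\ln(1+\rho).$$
These are the densities of the covariate shifts with $\chi^2$-divergence at most $\rho$. For a random variable $V$ and a predictor $h$, define
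$$\|V\|_{\mathcal U}=\sup_{\omega\in\mathcal U}\big(\mathbb E[\omega(x)V^2]\big)^{1/2},\qquad R(h)=\|h(x)-y\|_{\mathcal U}^2 .$$
Note that $\|\cdot\|_{\mathcal U}$ is a norm. Let $w^*$ minimize $R(\sigma_w)$ over the Euclidean ball $\mathcal B(W)$, and let $\mathrm{OPT}=R(\sigma_{w^*})$, which we assume is finite.

**Problem 1.3.** Given $\epsilon\in(0,1]$ and samples from $p_0$, output $h$ with $R(h)\le A\,(\mathrm{OPT}+\epsilon)$. We call $A$ the *ratio*. The learner is *proper* if $h=\sigma_w$ for some $w$.

Nothing further is assumed about the labels.

### 1.2 Main Result

**Theorem 1.4 (Main Theorem, informal).** *Let $x\sim\mathcal N(0,I_d)$ and $1\le k\le cL\le d^{c}$ for a small constant $c>0$.*

1. *For every unbounded activation, ratio $O(L/k)$ is attainable in time $d^{O(k)}$. No SQ algorithm with $\exp(d^c)$ queries and the accuracy of $d^k$ samples attains ratio $cL/k$, even improperly.*
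2. *For the ReLU, with $1\ll k\ll L$ and $d\to\infty$, a polynomial-time proper learner with $d^k$ samples attains ratio $(2+o(1))L/k$. For proper SQ learners with polynomially many queries of that accuracy, the constant $2$ cannot be lowered.*
3. *Without a time limit, $d\cdot\mathrm{poly}(\rho)$ samples give ratio $O(1)$.*

The formal statements are Theorem 3.1, Theorem 4.1 and Proposition C.1. The constant-ratio algorithm also covers every symmetric isotropic log-concave marginal, which need not be known.

For comparison, non-robust learning gives ratio $O(1+L)$. The earlier methods we know that avoid a loss growing with the shift either need smoothness and exponentially many samples [DHN20], or are not known to be efficient [ACK24].

### 1.3 Technical Overview

**Polynomial shifts.** On a sample of distinct points, an arbitrary function of $x$ can memorize the labels. The empirical adversary would then be the joint adversary again. We restrict it to weights $q(x)^2$ with $\deg q\le k$. These are legal shifts by hypercontractivity, and the best response is a top eigenvector. We show that the restricted risk grows like the $(2k+2)$-th moment norm of $(w-w^*)\cdot x$. This makes a surrogate-gradient iteration converge.

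**Removing the constant-factor loss.** A degree-$k$ shift has entropy $O(k)$, so it inflates the second moment to order $k$ in only a bounded number of directions. If $w$ is suboptimal for the restricted risk, then $w-w^*$ correlates with one of those directions. A search tree of constant size therefore finds a near-minimizer.

**A common radius.** Degree-$k$ shifts move the Gaussian as far as $2\sqrt k$, whereas the true adversary reaches $\sqrt{2L}$. Two ReLUs that fit the labels within $\sqrt{\mathrm{OPT}}$ differ by at most $2\sqrt{\mathrm{OPT}}$ at the first radius. By homogeneity they differ by at most $\sqrt{2L\,\mathrm{OPT}/k}$ at the second.

Conversely, polynomials of degree $2k$ have almost no Gaussian mass beyond $2\sqrt k$. This lets us build labels that follow a hidden neuron beyond that radius and reveal nothing through their first $2k$ moments.

## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|V\|_t=(\mathbb E|V|^t)^{1/t}$, $\hat{\mathbb E}$ for the average over $N$ samples, and $\Pi$ for the projection onto $\mathcal B(W)$. The orthonormal Hermite polynomials are $h_0,h_1,\dots$. Implicit constants may depend on $\alpha$, $\beta$ and the constant $K$ below. We treat symmetric eigendecomposition as a polynomial-time primitive.

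### 2.1 Distributional Assumptions

**Assumption 2.1.** The vectors $x$ and $-x$ have the same law, and $\mathbb E\,xx^\top=I$. There is a constant $K\ge2$ such that $\mathbb E p^4\le K^j(\mathbb E p^2)^2$ for every $j$ and every polynomial $p$ of degree at most $j$.

The Gaussian and the uniform law on $\{\pm1\}^d$ satisfy this with $K=9$ [O'D14]. Symmetric isotropic log-concave laws satisfy it with an absolute constant [CW01].

### 2.2 Auxiliary Facts

**Fact 2.2.** *Suppose Assumption 2.1 holds, and let $\omega(x)\ge0$ have mean $1$.*

- *(a) If $\deg p\le j$ and $t\ge1$ is an integer, then $\|p\|_{4t}\le K^{j/4}\|p\|_{2t}$.*
- *(b) If $t\ge2$, then $\mathbb E[\omega V^2]\le(\mathbb E\omega^2)^{1/t}\|V\|_{2t}^2$.*
- *(c) If $x$ is Gaussian and $P$ is an orthogonal projection of rank $i$, then $(\mathbb E[\omega|Px|^2])^{1/2}\le\sqrt i+\sqrt{2\ln\mathbb E\omega^2}$.*
- *(d) If $a+b\ge0$, then $|\sigma(a)-\sigma(b)|\ge\frac\alpha2|a-b|$.*

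*Proof.* For (a), apply Assumption 2.1 to $p^t$. For (b), use Hölder's inequality and $\|\omega\|_{t/(t-1)}\le\|\omega\|_1^{1-2/t}\|\omega\|_2^{2/t}$.

For (c), Talagrand's inequality [Tal96] bounds the squared Wasserstein-2 distance between the shifted law and the Gaussian by $2\mathbb E[\omega\ln\omega]$. By Jensen's inequality this is at most $2\ln\mathbb E\omega^2$. Apply the triangle inequality under the optimal coupling.

For (d), the upper half of the interval between $a$ and $b$ lies in $[0,\infty)$. ∎

Until the end of Section 3, fix $\gamma\in(0,1/10]$ and an integer $k\ge0$ with $K^k\le1+\rho$. Then $q^2/\mathbb Eq^2\in\mathcal U$ whenever $\deg q\le k$. Let $\bar y$ be $y$ clipped to $[-M,M]$, and set
$$M=\frac{K^{k/4+1}\beta^2W^2}{\gamma\sqrt\epsilon},\qquad \xi=\sigma(w^*\cdot x)-\bar y,\qquad\tau^2=\frac{1+\gamma}{1-\gamma}(\mathrm{OPT}+\epsilon).$$

**Lemma 2.3 (Empirical bounds; proved in Appendix B).** *For a sufficiently large sample size*
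$$N=d^{k+3}(k+2)^{O(k+1)}\,\mathrm{poly}(W,1/\epsilon,1/\gamma,1/\delta),\tag{1}$$
*the following hold with probability at least $1-\delta$.*

- *(E1) $(1-\gamma)\mathbb Ep^2\le\hat{\mathbb E}p^2\le(1+\gamma)\mathbb Ep^2$ whenever $\deg p\le k+1$.*
- *(E2) $\hat{\mathbb E}[q^2\xi^2]\le\tau^2\,\hat{\mathbb E}q^2$ whenever $\deg q\le k$.*
- *(E3) $\hat{\mathbb E}[(u\cdot x)^{2k+2}\mathbb 1\{v\cdot x\ge0\}]\ge\frac14\mathbb E(u\cdot x)^{2k+2}$ for all $u,v\in\mathbb R^d$.*

## 3 Algorithm and Convergence Analysis

Let $\mathcal Q=\{q:\deg q\le k,\ \hat{\mathbb E}q^2=1\}$. Define the seminorms
$$[V]_q=(\hat{\mathbb E}[q^2V^2])^{1/2},\qquad[V]_*=\max_{q\in\mathcal Q}[V]_q,$$
and the objective $F(w)=[\sigma_w-\bar y]_*$. A maximizer $q_w$ in the definition of $F(w)$ solves a generalized eigenvalue problem of size $\binom{d+k}{k}$.

> **Algorithm 1.** The parameters $\eta,I,b,\eta',I'$ are set in Lemmas 3.3 and 3.4.
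>
> **Phase I.** Set $w_0=0$. For $i=0,\dots,I-1$, compute
> $$g_i=\hat{\mathbb E}\big[q_{w_i}(x)^2\,(\sigma(w_i\cdot x)-\bar y)\,x\big],\qquad w_{i+1}=\Pi(w_i-\eta g_i).$$
> Let $\tilde w$ be the iterate with the smallest value of $F$.
>
> **Phase II** (ReLU with Gaussian covariates). Grow a tree of depth $I'$ rooted at $\tilde w$. The children of $w$ are the points $\Pi(w\pm\eta'e_i)$, where the $e_i$ are the top $\min\{b,d\}$ unit eigenvectors of $\hat{\mathbb E}[q_w^2xx^\top]$. Let $\hat w$ be the node with the smallest value of $F$.

**Theorem 3.1 (Main Theorem, upper bound).** *Suppose Assumption 2.1 holds, $\sigma$ is $(\alpha,\beta)$-unbounded, $K^k\le1+\rho$, and $N$ is as in (1). With probability at least $1-\delta$:*

- *(i) Phase I runs in time $\mathrm{poly}(N)$. Its output has ratio $O(1)$ if $k=\lfloor L/\ln K\rfloor$. For Gaussian covariates it has ratio $O\big(\frac{L+1}{k+1}\big)$ for every admissible $k$.*
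- *(ii) Let $\sigma$ be the ReLU, let $x$ be Gaussian, and suppose $k\ge k_0(\gamma)$ and $L\ge k/\gamma^2$. Then Phase II runs in time $2^{\mathrm{poly}(1/\gamma)}\mathrm{poly}(N)$, and its output has ratio $(2+O(\gamma))L/k$.*

To stay within $d^k$ samples as $d\to\infty$, run the algorithm with degree $k-4$. This changes the ratio by the factor $k/(k-4)$.

**Organization.** We assume (E1)–(E3) throughout the section, so that $[\xi]_*\le\tau$. Sections 3.1 and 3.2 analyze the two phases. Section 3.3 compares polynomial shifts with arbitrary ones, and Section 3.4 completes the proof.

### 3.1 Sharpness and Descent

Let $s(u)=\|u\cdot x\|_{2k+2}$ and $\bar s=(2k+2)^{(\log_2K)/4}$. By isotropy and Fact 2.2(a), $|u|\le s(u)\le\bar s|u|$. Put $\kappa=\sqrt{3K}$.

**Lemma 3.2 (Sharpness).** *For every $w$, with $u=w-w^*$ and $\Delta=\sigma_w-\sigma_{w^*}$,*
$$[u\cdot x]_*\le\kappa\,s(u),\qquad[\Delta]_*\ge\tfrac\alpha5\,s(u).$$

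*Proof.* Let $q\in\mathcal Q$. By (E1), $\mathbb Eq^2\le2$. Use (E1) again, and then Fact 2.2(b) with $t=k+1$ (that step is trivial for $k=0$):
$$[u\cdot x]_q^2\le\tfrac32\mathbb E[q^2(u\cdot x)^2]\le\tfrac32K\,\mathbb E[q^2]\,s(u)^2\le3K\,s(u)^2 .$$

For the second bound, take $q$ proportional to $(u\cdot x)^k$. Fact 2.2(d) and (E3) with $v=w+w^*$ give
$$\hat{\mathbb E}[(u\cdot x)^{2k}\Delta^2]\ge\tfrac{\alpha^2}{16}s(u)^{2k+2}.$$
By (E1), $\hat{\mathbb E}(u\cdot x)^{2k}\le\frac32s(u)^{2k}$. Dividing gives $[\Delta]_q^2\ge\alpha^2s(u)^2/24$. ∎

**Lemma 3.3 (Phase I).** *There are explicit constants $C_1,C_2$, depending only on $\alpha,\beta,K$, such that for suitable $\eta=\Theta(\bar s^{-2})$ and $I=O(\bar s^2\log(2+\bar sW/\epsilon))$,*
$$F(\tilde w)\le C_1\tau,\qquad s(\tilde w-w^*)\le C_2\tau .$$

*Proof.* Let $c=\alpha/10$ and $C_0=2\beta\kappa/c^2$. Consider an iterate $w$ with $s:=s(u)>C_0\tau$, where $u=w-w^*$. Let $q=q_w$ and let $g$ be the update direction. Since $\sigma_w-\bar y=\Delta+\xi$,
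$$[\Delta]_q\ge F(w)-\tau\ge[\Delta]_*-2\tau\ge cs .$$
Monotonicity and the Lipschitz bound give $\Delta(x)\,(u\cdot x)\ge\Delta(x)^2/\beta$ pointwise. By Cauchy–Schwarz and Lemma 3.2,
$$g\cdot u\ge\frac{[\Delta]_q^2}{\beta}-\tau\kappa s\ge\frac{c^2s^2}{2\beta},\qquad|g|\le(\beta\kappa s+\tau)\,\kappa\bar s\le2\beta\kappa^2\bar s\,s .$$
Take $\eta=c^2/(8\beta^3\kappa^4\bar s^2)$. Projection does not increase the distance to $w^*$, so the next error $u^+$ satisfies
$$|u^+|^2\le|u|^2-\frac{\eta c^2}{2\beta}s^2\le\Big(1-\frac{\eta c^2}{2\beta}\Big)|u|^2 .$$

Initially $|u|\le W$, and $s>C_0\tau$ forces $|u|>C_0\sqrt\epsilon/\bar s$. Hence one of the first $I$ iterates has $s\le C_0\tau$. At that iterate $F\le C_1\tau$, with $C_1=\beta\kappa C_0+1$. Thus $F(\tilde w)\le C_1\tau$, and Lemma 3.2 gives $\frac\alpha5s(\tilde w-w^*)\le F(\tilde w)+\tau$. ∎

### 3.2 Near-Minimization of the Restricted Risk

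In this subsection and the next, $x$ is Gaussian, $K=9$, and $\sigma$ is the ReLU. For Gaussian $x$,
$$s(u)^2=((2k+1)!!)^{1/(k+1)}|u|^2\ge(k+1)|u|^2/e.\tag{2}$$
Therefore $|\tilde w-w^*|\le C_3\tau/\sqrt k$, where $C_3=\sqrt e\,C_2$.

**Lemma 3.4 (Phase II).** *Set*
$$b=\Big\lceil\frac{66C_3^2}{\gamma^2}\Big\rceil,\qquad\eta'=\frac{\gamma F(\tilde w)}{C_1\sqrt{66kb}},\qquad I'=\Big\lceil\frac{66C_1^2C_3^2b}{\gamma^2}\Big\rceil .$$
*If $k\ge b$, then $F(\hat w)\le(1+\gamma)\tau$.*

*Proof.* Suppose that every node has $F>(1+\gamma)\tau$. Take a node $w$ whose error $u=w-w^*$ satisfies $|u|\le C_3\tau/\sqrt k$. Let $q=q_w$ and $\Sigma=\hat{\mathbb E}[q^2xx^\top]$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$.

Let $P$ project onto the top $i$ eigenvectors. By (E1) and Fact 2.2(c),
$$i\lambda_i\le\hat{\mathbb E}[q^2|Px|^2]\le3\big(\sqrt i+\sqrt{2k\ln9}\big)^2\le6i+27k .$$
So $\lambda_i\le33k/i$ for $i\le b$. Since $[u\cdot x]_q\ge[\Delta]_q\ge F(w)-\tau>\gamma\tau$,
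$$\gamma^2\tau^2<u^\top\Sigma u\le33k\sum_{i\le b}(u\cdot e_i)^2+\frac{33k}b|u|^2\le33k\sum_{i\le b}(u\cdot e_i)^2+\frac{\gamma^2\tau^2}2 .$$
Hence $|u\cdot e_i|\ge\gamma\tau/\sqrt{66kb}\ge\eta'$ for some $i\le b$. One child of $w$ therefore has squared error at most $|u|^2-\eta'^2$.

Following such children from the root for $I'$ steps gives $I'\eta'^2\le C_3^2\tau^2/k$. But $F(\tilde w)>\tau$, so the choice of parameters gives $I'\eta'^2>C_3^2\tau^2/k$, a contradiction. ∎

### 3.3 How Far a Shift Can Reach

Define $\mathsf d(w,w')=\max_{|\mu|\le1}|\sigma(w\cdot\mu)-\sigma(w'\cdot\mu)|$. The identity $\sigma(t)-\sigma(-t)=t$ gives
$$|w-w'|\le2\,\mathsf d(w,w').\tag{3}$$

**Lemma 3.5.** *There is $k_0(\gamma)$ such that the following hold for all $w,w'\in\mathbb R^d$, with $\Delta=\sigma_w-\sigma_{w'}$ and $\mathsf d=\mathsf d(w,w')$.*

- *(a) If $L\ge k_0$, then $(1-6\gamma)\sqrt{2L}\,\mathsf d\le\|\Delta\|_{\mathcal U}\le(1+\gamma)\sqrt{2L}\,\mathsf d$.*
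- *(b) If $k\ge k_0$ and (E1) holds, then $[\Delta]_*\ge(1-6\gamma)\,2\sqrt k\,\mathsf d$.*

*Proof.* Assume $\mathsf d>0$, and let $P$ project onto the span of $w$ and $w'$. We first find a unit vector $\theta$ in this span such that, for all $t>0$ and all $x$,
$$\Delta(x)^2\ge(1-5\gamma)^2\,\mathsf d^2\,\big(t^2-4\gamma^{-2}|Px-t\theta|^2\big).\tag{4}$$

After swapping $w$ and $w'$ if necessary, there is a unit vector $\mu$ in the span with $\Delta(\mu)=\mathsf d$. Let $u=w-w'$. For all $x$ we have $\Delta(x)\ge\min\{w\cdot x,\,u\cdot x\}$, with equality when $\Delta(x)>0$. Thus $w\cdot\mu\ge\mathsf d$ and $u\cdot\mu\ge\mathsf d$.

Set $\mu'=\mu+\gamma w/|w|$, so that $1\le|\mu'|\le1+\gamma$. Let $\theta=\mu'/|\mu'|$ and $t'=t/|\mu'|$. If $|Px-t\theta|>\gamma t/2$, the right side of (4) is negative. Otherwise $|Px-t'\mu'|\le\gamma t'$, and by (3),
$$w\cdot x\ge t'\,w\cdot\mu\ge t'\mathsf d,\qquad u\cdot x\ge t'(\mathsf d-2\gamma|u|)\ge(1-4\gamma)\,t'\mathsf d .$$
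Then $\Delta(x)\ge(1-5\gamma)t\,\mathsf d$, which proves (4).

*(a)* By homogeneity, $|\Delta(x)|\le\mathsf d|Px|$. Fact 2.2(c) then gives $\|\Delta\|_{\mathcal U}\le(\sqrt2+\sqrt{2L})\mathsf d$.

For the lower bound, choose $t$ with $\Pr[\theta\cdot x\ge t]=1/(1+\rho)$, so that $t^2/(2L)\to1$ as $L\to\infty$. The weight $\omega=(1+\rho)\mathbb 1\{\theta\cdot x\ge t\}$ lies in $\mathcal U$. The overshoot of a standard Gaussian above $t\ge0$ is stochastically dominated by the absolute value of a standard Gaussian. Hence $\mathbb E[\omega|Px-t\theta|^2]\le2$. Now integrate (4) against $\omega$.

*(b)* Let $a=\lceil\sqrt k\rceil$ and $q_0=a^{-1/2}\sum_{j=k-a+1}^kh_j$, so that $\mathbb Eq_0^2=1$. For $z\sim\mathcal N(0,1)$, the recurrence $zh_j=\sqrt{j+1}\,h_{j+1}+\sqrt j\,h_{j-1}$ gives
$$\mathbb E[z^2q_0^2]\le(\sqrt{k+1}+\sqrt k)^2\le4k+2,\qquad\mathbb E[zq_0^2]=\frac2a\sum_{j=k-a+2}^k\sqrt j\ \ge\ \frac{2(\sqrt k-1)^2}{\sqrt k}.$$
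It follows that $\mathbb E[(z-2\sqrt k)^2q_0^2]\le16\sqrt k$.

Let $t=2\sqrt k$, and let $q\in\mathcal Q$ be proportional to $q_0(\theta\cdot x)$. The function $q^2|Px-t\theta|^2$ is a sum of squares of polynomials of degree at most $k+1$. By (E1), its empirical mean is at most $3(16\sqrt k+1)$. Averaging (4) against $q^2$ gives
$$[\Delta]_q^2\ge(1-5\gamma)^2\,\mathsf d^2\,\big(4k-12\gamma^{-2}(16\sqrt k+1)\big).$$
This proves the claim for large $k$. ∎

### 3.4 Proof of Theorem 3.1

The running times follow from the parameter choices. For every $w$,
$$\sqrt{R(\sigma_w)}\le\sqrt{\mathrm{OPT}}+\|\sigma_w-\sigma_{w^*}\|_{\mathcal U}.\tag{5}$$

*(i)* Let $u=\tilde w-w^*$. The last term of (5) is at most $\beta\|u\cdot x\|_{\mathcal U}$. With $\ell=\lceil L\rceil+2$, Fact 2.2(b) gives $\|u\cdot x\|_{\mathcal U}\le\sqrt e\,\|u\cdot x\|_{2\ell}$.

If $k=\lfloor L/\ln K\rfloor$, then $\ell\le(k+1)(\ln K+3)$. A constant number of applications of Fact 2.2(a) gives $\|u\cdot x\|_{2\ell}=O(s(u))$, which is $O(\tau)$ by Lemma 3.3.

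For Gaussian covariates and any admissible $k$, Fact 2.2(c) and (2) give
$$\|u\cdot x\|_{\mathcal U}\le(1+\sqrt{2L})|u|=O\Big(\tau\sqrt{\tfrac{L+1}{k+1}}\Big).$$

*(ii)* Enlarge $k_0$ so that $k_0\ge b$. By Lemma 3.4, $[\sigma_{\hat w}-\sigma_{w^*}]_*\le F(\hat w)+\tau\le(2+\gamma)\tau$. The two parts of Lemma 3.5 then give
$$\|\sigma_{\hat w}-\sigma_{w^*}\|_{\mathcal U}\le\frac{(1+\gamma)\sqrt{2L}}{(1-6\gamma)\,2\sqrt k}\,(2+\gamma)\tau=(1+O(\gamma))\sqrt{\frac{2L}k(\mathrm{OPT}+\epsilon)} .$$
Since $L\ge k/\gamma^2$, the first term of (5) is absorbed into the $O(\gamma)$. ∎

## 4 A Matching Statistical Query Lower Bound

The oracle $\mathrm{VSTAT}(N)$ models access to $N$ samples [FGRVX17]. Given a query $\phi(x,y)\in[0,1]$ with mean $p$, it may return any value within $\max\{1/N,\sqrt{p(1-p)/N}\}$ of $p$. Call an algorithm *$(k,c)$-bounded* if it makes at most $\exp(d^c)$ queries to $\mathrm{VSTAT}(d^k)$. Its other computation is unrestricted.

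**Theorem 4.1 (Main Theorem, lower bound).** *Let $x\sim\mathcal N(0,I_d)$, $W=1$ and $\epsilon\le1$. Below, "attains" means with probability at least $1/10$ on every instance.*

- *(i) For every $(\alpha,\beta)$-unbounded $\sigma$ there are $c,C>0$ with the following property. If $d\ge C$, $1\le k\le d^c$ and $L\ge Ck$, then no $(k,c)$-bounded algorithm, proper or not, attains ratio $cL/k$.*
- *(ii) For the ReLU and every $\gamma\in(0,1/10]$ there are $c,C>0$ with the following property. If $d\ge C$, $C\le k\le d^c$ and $L\ge Ck$, then every ratio attained by a proper $(k,c)$-bounded algorithm is at least $(2-O(\gamma))L/k$.*

### 4.1 The Hard Labels

Let $z\sim\mathcal N(0,1)$. For an integer $j\ge1$, put $I_j=[j,j+1)$ and $I_{-j}=-I_j$. Given $n$ and $\gamma$, define
$$m=\lceil\gamma n\rceil,\qquad S=\sqrt{2n+2m},\qquad T=\lceil(1+\gamma)S\rceil,\qquad b_j=(2n+1)^{1/4}(S/|j|)^m\quad(|j|\ge T).$$
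If $m\ge4$, then $\sum_jj^2b_j\le4(2n+1)^{1/4}T^3(1+\gamma)^{-m}$, which tends to $0$ as $n\to\infty$. So there is $n_0(\gamma)$ such that for all $n\ge n_0$,
$$\sum_{|j|\ge T}j^2b_j\le\frac1{32},\qquad T^2\le(1+O(\gamma))\,2n.\tag{6}$$

The next lemma is a restricted-range inequality of Mhaskar–Saff type [MS84]. We include a direct proof.

**Lemma 4.2.** *If $\deg p\le n$ and $|j|\ge T$, then $\mathbb E[|p(z)|\mathbb 1_{I_j}(z)]\le b_j\,\mathbb E|p(z)|$.*

*Proof.* In this proof, norms are taken with respect to Lebesgue measure. The function $f=p\,e^{-z^2/2}$ lies in the span of the eigenfunctions of $-\frac{d^2}{dz^2}+z^2$ with eigenvalues $1,3,\dots,2n+1$. Hence
$$\|f'\|_2^2+\|zf\|_2^2\le(2n+1)\|f\|_2^2 .$$
Applying this bound to $f,zf,\dots,z^{m-1}f$, with their respective degrees, gives $\|z^mf\|_2\le S^m\|f\|_2$.

We also have $\|f\|_\infty^2\le\|f\|_2\|f'\|_2\le\sqrt{2n+1}\,\|f\|_2^2$. Combined with $\|f\|_2^2\le\|f\|_1\|f\|_\infty$, this yields $\|f\|_2\le(2n+1)^{1/4}\|f\|_1$. Therefore
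$$\|f\mathbb 1_{I_j}\|_1\le\|f\mathbb 1_{I_j}\|_2\le|j|^{-m}\|z^mf\|_2\le b_j\|f\|_1.\qquad∎$$

**Lemma 4.3.** *For $n\ge n_0$ there are a random class $J\in\{0\}\cup\{j:|j|\ge T\}$ and a label $y$ determined by $J$ with the following properties. Write $\pi_j(z)=\Pr[J=j\mid z]$ and $a_j=\Pr[J=j]$.*

- *(a) $\mathbb E[p\,\pi_j]=a_j\mathbb Ep$ for every $j$ and every polynomial $p$ of degree at most $n$.*
- *(b) $\sum_j\mathbb E[\pi_j^2]/a_j\le4$.*
- *(c) $\mathbb E[(y-\sigma(z))^2\mid z]\le\frac14(\sigma(T)-\sigma(-T))^2+\beta^2$ for every $z$.*

*Proof.* Let $G=(-T,T)$, and put $a_j=4b_j$ for $|j|\ge T$. By Lemma 4.2 and (6), every $p$ of degree at most $n$ satisfies $\mathbb E[|p|\mathbb 1_{G^c}]\le\frac1{32}\mathbb E|p|$. In particular, $\mathbb E|p|\le2\,\mathbb E[|p|\mathbb 1_G]$. Thus
$$\big|\mathbb E[p\,(a_j\mathbb 1_{G^c}-\mathbb 1_{I_j})]\big|\le2\Big(\frac{a_j}{32}+b_j\Big)\mathbb E[|p|\mathbb 1_G]\le a_j\,\mathbb E[|p|\mathbb 1_G].$$
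By Hahn–Banach and $L^1$–$L^\infty$ duality, there is $\psi_j:G\to[-a_j,a_j]$ such that
$$\mathbb E[p\,\psi_j\mathbb 1_G]=\mathbb E[p\,(a_j\mathbb 1_{G^c}-\mathbb 1_{I_j})]\qquad\text{whenever }\deg p\le n.$$
Define
$$\pi_j=\mathbb 1_{I_j}+(a_j+\psi_j)\mathbb 1_G\quad(j\ne0),\qquad\pi_0=1-\sum_{j\ne0}\pi_j .$$
The sum over $j\neq0$ equals $1$ outside $G$ and is at most $2\sum_{j\neq0} a_j\le1/4$ on $G$. So the $\pi_j$ are conditional probabilities. Property (a) holds by construction for $j\ne0$, and by subtraction for $j=0$.

For (b), the class $0$ contributes at most $1$. For $j\ne0$ we have $\mathbb E\pi_j^2\le e^{-j^2/2}+4a_j^2$. Since $\ln t\le t^2/2$ and $S^2\ge2m$, we also have $1/b_j\le(|j|/S)^m\le e^{j^2/4}$. The total is at most $1+\sum_{j\neq0}(\frac14e^{-j^2/4}+4a_j)\le4$.

For (c), let $y=\sigma(J)$ if $J\ne0$, and let $y=\frac12(\sigma(T)+\sigma(-T))$ if $J=0$. Outside $G$ we have $|y-\sigma(z)|\le\beta$. On $G$, the class $0$ contributes at most $\frac14(\sigma(T)-\sigma(-T))^2$. The other classes contribute at most $\sum_{j\neq0}2a_j\beta^2(2j)^2=32\beta^2\sum_jj^2b_j\le\beta^2$. ∎

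### 4.2 Proof of Theorem 4.1

For (i), take $\gamma=1/10$. In both parts let
$$n=\max\{n_0,\lceil(2+\gamma)k\rceil\},\qquad\zeta=d^{-1/2+\gamma/16},\qquad N=d^k,\qquad c\le\gamma/16 .$$
Then $N\zeta^n\le1$. Hoeffding's inequality for random sign vectors gives a set $\mathcal V$ of $\lfloor\exp(d^{\gamma/8}/4)\rfloor$ unit vectors with $|v\cdot v'|\le\zeta$ for all distinct $v,v'\in\mathcal V$.

For $v\in\mathcal V$, let $P_v$ be the law of $(x,J)$ given by Lemma 4.3 with $z=v\cdot x$, and let $R_v$ be its risk. We allow queries to depend on $J$, which only helps the algorithm. Lemma 4.3(c) holds pointwise, and hence under every covariate shift. So
$$\mathrm{OPT}\le R_v(\sigma_v)\le\tfrac14(\sigma(T)-\sigma(-T))^2+\beta^2.\tag{7}$$

**The queries miss almost every $v$.** We follow the correlation argument of [FGRVX17, DKS17]. Let $P_\varnothing$ be the product of the marginals of $x$ and $J$, which does not depend on $v$. The likelihood ratio of $P_v$ with respect to $P_\varnothing$ is $\Lambda_v(x,j)=\pi_j(v\cdot x)/a_j$. Expanding in Hermite polynomials and using Lemma 4.3(a),
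$$\mathbb E_{P_\varnothing}[(\Lambda_v-1)(\Lambda_{v'}-1)]=\sum_j\frac1{a_j}\sum_{i>n}\big(\mathbb E[\pi_jh_i]\big)^2(v\cdot v')^i .$$
By Lemma 4.3(b), this is at most $4|v\cdot v'|^{n+1}$ in absolute value.

Fix a query $\phi$, with means $p_v$ and $p_\varnothing$ and with variance $\varsigma^2$ under $P_\varnothing$. Let $\mathcal E$ be the set of $v$ for which $p_\varnothing$ is an invalid answer. If $\varsigma=0$, then $\mathcal E$ is empty. For $v\in\mathcal E$,
$$\varsigma^2\le p_\varnothing(1-p_\varnothing)\le p_v(1-p_v)+|p_v-p_\varnothing|\le2N(p_v-p_\varnothing)^2 .$$
Sum the identity $p_v-p_\varnothing=\mathbb E_{P_\varnothing}[(\phi-p_\varnothing)(\Lambda_v-1)]$ over $v\in\mathcal E$ with the appropriate signs. Cauchy–Schwarz then gives
$$\frac{|\mathcal E|^2}{2N}\le4|\mathcal E|+4|\mathcal E|^2\zeta^{n+1}.$$
For large $d$ we have $\zeta\le1/16$, and hence $|\mathcal E|\le16N$.

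Now fix the algorithm's coins and answer every query with $p_\varnothing$. This produces one hypothesis $h$. The answers are valid for all but $16d^k\exp(d^c)=o(|\mathcal V|)$ vectors $v$. It remains to show that a fixed $h$ meets the claimed ratio for only $O_\gamma(1)$ vectors $v$. Averaging over the coins and over $v\in\mathcal V$ then yields an instance with success probability $o(1)$.

**Part (i).** For distinct $v,v'\in\mathcal V$, shift the Gaussian by $\mu=\sqrt L\,(v-v')/|v-v'|$. The density of this shift has second moment $e^{|\mu|^2}=1+\rho$, so it lies in $\mathcal U$. Let $a=v\cdot\mu=-v'\cdot\mu$, which is at least $\sqrt L/2$. By monotonicity and Fact 2.2(d),
$$\|\sigma_v-\sigma_{v'}\|_{\mathcal U}\ge\mathbb E[\sigma(z+a)-\sigma(z-a)]\ge\alpha a/2\ge\alpha\sqrt L/4 .$$
So $\|h-\sigma_v\|_{\mathcal U}\ge\alpha\sqrt L/8$ for all but at most one $v$. By (6) and (7), $R_v(\sigma_v)=O(k)$. If $L\ge Ck$, the triangle inequality gives $R_v(h)=\Omega(L)$ for these $v$, while $\mathrm{OPT}+\epsilon=O(k)$.

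**Part (ii).** Here $h=\sigma_w$. For large $k$, (6) and (7) give $R_v(\sigma_v)+\epsilon\le T^2/4+2\le(1+O(\gamma))k$.

Let $\mathcal G=\{v\in\mathcal V:\mathsf d(w,v)<1-\gamma\}$. If $\mathcal G$ is nonempty, then $|w|\le3$ by (3). Evaluating both neurons at $\mu=v$ shows that $w\cdot v>\gamma$ for each $v\in\mathcal G$. Summing over $\mathcal G$,
$$\gamma^2|\mathcal G|^2\le9\big(|\mathcal G|+\zeta|\mathcal G|^2\big).$$
So $|\mathcal G|\le18/\gamma^2$ for large $d$.

For $v\notin\mathcal G$, Lemma 3.5(a) gives
$$\sqrt{R_v(\sigma_w)}\ge(1-6\gamma)(1-\gamma)\sqrt{2L}-\sqrt{R_v(\sigma_v)} .$$
If $L\ge k/\gamma^2$, then $R_v(\sigma_w)\ge(2-O(\gamma))L$. Dividing by $\mathrm{OPT}+\epsilon\le(1+O(\gamma))k$ proves the claim. ∎

**Remark 4.4 (Penalized risk).** The same lower bounds hold for the covariate version of the penalized risk in [LKDD24],
$$R^\nu(h)=\sup_\omega\big\{\mathbb E[\omega(x)(h(x)-y)^2]-\nu\,\mathbb E(\omega-1)^2\big\},$$
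with $L=\ln(1+1/\nu)$. Indeed, (7) holds under every covariate shift, and $R^\nu(h)\ge R(h)-1$ when $\rho=1/\nu$.

## 5 Conclusion

Restricting the adversary to covariate shifts creates a quasi-polynomial information–computation gap in the SQ model, already for one neuron with Gaussian inputs. For the ReLU, defending against polynomial shifts is optimal down to the leading constant.

Three questions remain open:

- What is the exact constant for improper learners? Our bounds determine their ratio only up to a constant factor.
- Does the lower bound follow from a standard hardness assumption?
- Can Assumption 2.1 be replaced by the margin and subexponential conditions of [WZDD23, LKDD24]?

# Supplementary Material

**Organization.** Appendix A reviews related work. Appendix B proves Lemma 2.3. Appendix C gives the inefficient learner that completes the information–computation gap.

## A Related Work

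**Learning noisy neurons.** The update direction in Phase I is the surrogate gradient of [KKKS11]. Its analysis through sharpness follows [WZDD23], and [LKDD24] couples it with an adversarial reweighting. The follow-up [CLKD26] treats reweightings of finitely many known groups. Neither [LKDD24] nor [CLKD26] competes with the benchmark of Definition 1.2. Our assumptions concern the reference marginal, whereas those of [LKDD24] concern the worst-case distribution.

**Robustness to covariate shift.** Duchi, Hashimoto and Namkoong [DHN20] study this type of objective under the name *marginal DRO*. They assume a smooth conditional risk and obtain rates $N^{-O(1/d)}$. They also observe that restricting the adversary to a kernel class, as in [WYG14], only bounds the risk from below. Theorem 3.1 shows that for neurons a polynomial restriction nevertheless yields an approximation guarantee. Sum-of-squares densities and their eigenvalue formulation are due to [Las11], and they were used as ambiguity sets in [dKKP20].

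Amortila, Cao and Krishnamurthy [ACK24] obtain a constant factor under covariate shift when the class approximates the regression function in $L^\infty$. Their estimator is not known to be efficient, and they ask about the computational difficulty. Our hard instances have small $L^\infty$ misspecification by Lemma 4.3(c). Theorem 4.1 thus gives an SQ obstruction for the Gaussian $\chi^2$ analogue of their problem.

**SQ lower bounds.** We use the hidden-direction method of [DKS17], and moment matching by duality as in [DKPZ21]. In the language of [DPLB24], Lemma 4.3(a) says that the labels have generative exponent larger than $n$.

The closest lower bound we know is [DGKPX26], for linear regression with contaminated responses. There too, a search over one-dimensional projections outperforms efficient SQ algorithms. What is new in Lemma 4.3 is the bound on the conditional loss at every point, with a constant that matches the algorithm.

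## B Concentration

*Proof of Lemma 2.3.*

**Clipping.** Clipping is $1$-Lipschitz and $(|t|-M)_+\le t^2/M$. Hence
$$|\xi|\le|\sigma(w^*\cdot x)-y|+\beta^2(w^*\cdot x)^2/M.\tag{8}$$
Let $\deg q\le k$ and $\mathbb Eq^2=1$. By Fact 2.2(a),
$$\|q\,(w^*\cdot x)^2\|_2\le\|q\|_4\|w^*\cdot x\|_8^2\le K^{k/4+1}W^2.$$
Since $q^2\in\mathcal U$, we obtain
$$\mathbb E[q^2\xi^2]\le(\sqrt{\mathrm{OPT}}+\gamma\sqrt\epsilon)^2\le(1+\gamma^2)(\mathrm{OPT}+\epsilon).\tag{9}$$

**(E1) and (E2).** Let $\Phi(x)\in\mathbb R^D$ list an $L^2$-orthonormal basis of the polynomials of degree at most $k+1$, so that $D\le(d+1)^{k+1}$. By (9), it suffices to prove
$$\|\hat{\mathbb E}VV^\top-\mathbb EVV^\top\|_{\rm op}\le\gamma^2\epsilon\qquad\text{for }V=\Phi\text{ and for }V=\xi\Phi.$$

Let $t$ be the power of two in $[2k+4,4k+8)$. Fact 2.2(a), Cauchy–Schwarz and the bound $|\xi|\le M+\beta|w^*\cdot x|$ give $\|a\cdot V\|_t\le H$ for every unit vector $a$. Here $H\ge1$ and
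$$H=(k+2)^{O(k+1)}\mathrm{poly}(W,1/\epsilon,1/\gamma).$$
It follows that $\||V|\|_t\le H\sqrt D$.

Put $B=H\sqrt D\,(8N/\delta)^{1/t}$ and $V'=V\mathbb 1\{|V|\le B\}$. By Markov's inequality, $V=V'$ on the whole sample with probability at least $1-\delta/8$. By Cauchy–Schwarz, $\|\mathbb EVV^\top-\mathbb EV'V'^\top\|_{\rm op}\le H^2/\sqrt N$. For $r\le1$, the matrix Bernstein inequality [Tro15] gives
$$\Pr\big[\|\hat{\mathbb E}V'V'^\top-\mathbb EV'V'^\top\|_{\rm op}>r\big]\le2D\exp\big(-\Omega(Nr^2/(B^2H^2))\big).$$
Take $r=\gamma^2\epsilon/2$. Since $2/t\le1/(k+2)$, it is enough that
$$N^{(k+1)/(k+2)}\ge D\log(2D)\,\mathrm{poly}(H,1/\epsilon,1/\gamma,1/\delta).$$
This holds under (1).

**(E3).** For $u\neq0$, let $Y=(u\cdot x)^{2k+2}/\mathbb E(u\cdot x)^{2k+2}$ and $Y_0=4K^{k+1}$. Hypercontractivity gives $\mathbb EY^2\le K^{k+1}$, so $\mathbb E\min\{Y,Y_0\}\ge3/4$. By symmetry,
$$\mathbb E[\min\{Y,Y_0\}\mathbb 1\{v\cdot x\ge0\}]\ge3/8.$$

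The sets $\{Y>r\}\cap\{v\cdot x\ge0\}$ are Boolean combinations of three halfspaces, so they form a class of VC dimension $O(d)$. If $N\ge CY_0^2(d+\log(2/\delta))$, then with probability $1-\delta/2$ all their empirical frequencies are accurate within $1/(8Y_0)$. Integrating over $r\in[0,Y_0]$ gives (E3). ∎

## C Sample Complexity Without a Time Limit

The following estimator is in the spirit of disagreement-based regression [ACK24]. We include it to show that the obstruction in Theorem 4.1 is computational.

**Proposition C.1.** *For Gaussian covariates, any unbounded activation and $\rho\ge3$, ratio $O(1)$ is attainable with probability $1-\delta$ from $d\cdot\mathrm{poly}(\rho,W,1/\epsilon,1/\delta)$ samples.*

*Proof.* Let $p=1/(1+\rho)$, and choose $t$ with $\Pr[z\ge t]=p$. Then $t=\Omega(\sqrt L)$. Clip the labels at a level $M=\mathrm{poly}(\rho,W,1/\epsilon)$ large enough that $\|\xi\|_{\mathcal U}\le\sqrt{\mathrm{OPT}}+\sqrt\epsilon$. This is possible by (8) and Fact 2.2(b).

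Define the seminorm
$$[V]_\circ^2=\sup_{|\theta|=1}\hat{\mathbb E}[\mathbb 1\{\theta\cdot x\ge t\}V^2]/p,$$
and let $w$ minimize $[\sigma_w-\bar y]_\circ$ over $\mathcal B(W)$.

We use a standard maximal inequality [vdVW96, Theorems 2.6.7 and 2.14.1]. For a class of sets $E$ of VC dimension $O(d)$ and a fixed function $f$,
$$\mathbb E\sup_E|(\hat{\mathbb E}-\mathbb E)[f\mathbb 1_E]|=O\big(\|f\|_2\sqrt{d/N}\big).$$
Apply it with $f=\xi^2$ and with $f=1$, and use Markov's inequality. Since $\mathbb 1\{\theta\cdot x\ge t\}/p\in\mathcal U$, with probability $1-\delta$ we have
$$[\xi]_\circ^2\le3(\mathrm{OPT}+\epsilon),\qquad\hat{\mathbb E}\,\mathbb 1\{|\theta\cdot x|\ge t,\ v\cdot x\ge0\}\ge p/2\quad\text{for all unit }\theta\text{ and all }v.$$

Let $u=w-w^*$ and $\Delta=\sigma_w-\sigma_{w^*}$. Take $\theta=\pm u/|u|$ and $v=w+w^*$. Fact 2.2(d) gives $2[\Delta]_\circ^2\ge\alpha^2t^2|u|^2/8$. Minimality of $w$ gives $[\Delta]_\circ\le2[\xi]_\circ$. Hence $L|u|^2=O(\mathrm{OPT}+\epsilon)$, and the claim follows from (5) and Fact 2.2(c). ∎
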